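# The Value of Small Memory against Oblivious Automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the repeated matching pennies game $G[k,n]$. Player 1 chooses an oblivious automaton with $k$ states and player 2 chooses a deterministic stationary automaton with $n$ states. Both choices may be mixed, and the payoff is the long-run average. Neyman (2008) proved that the value is at least a rate-distortion function $v(\frac{\log n}{k})$ and exceeds it by $o(1)$. When $n$ is subexponential in $k$ both quantities tend to zero, so this does not say what player 2's memory is worth.

We prove that the *ratio* of the value to $v(\frac{\log n}{k})$ tends to 1 whenever $\log n/\sqrt{\log k\log\log k}\to\infty$. In particular, for every $\alpha>0$,
$$\operatorname{Val}G[k,\lceil k^\alpha\rceil]\sim-\sqrt{\frac{2\alpha\ln k}{k}}.$$
Thus the bound is attained, with its constant, by automata far too small to count to $k$.

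We also prove a lower bound on the value which shows that the ratio tends to 0 when $2\le n\le\frac{\log k}{4\log\log k}$. Against the uniformly random $k$-periodic sequence, $\Theta(\log\log k)$ bits of memory are necessary and sufficient for a gain of $k^{-1/2}$ per stage.

## 1 Introduction

A forecaster who profits from a recurring pattern typically has a slight edge, and remembers very little of the pattern. He may not even be able to keep track of his position in it. We ask how large an edge such a forecaster can have.

An agent guesses the successive terms of a sequence of signs. He wins 1 for a correct guess and loses 1 for a wrong one. The sequence is produced by a machine with $k$ states that ignores the guesses, so it has an unknown initial segment followed by a cycle of unknown length. The agent has $n$ states of memory. He may draw his program at random before play, but during play he has neither a clock nor a coin.

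In game-theoretic terms this is the game $G[k,n]$ of Neyman [9], with matching pennies as the stage game. Ben-Porath [2] showed that subexponential memory yields a vanishing advantage. Neyman and Spencer [10] located the exponential size at which prediction becomes essentially perfect. For oblivious opponents and every stage game, Neyman [9] proved
$$v\Big(\frac{\log n}{k}\Big)\le \operatorname{Val}G[k,n]\le v\Big(\frac{\log n}{k}\Big)+o(1).$$
Peretz [12] then studied the time and memory needed to find the cycle length, or a large divisor of it, with applications to these games.

In matching pennies the left inequality limits the agent's gain to $\sqrt{2\ln n/k}$. The automaton behind the right inequality searches a list of periodic responses. It stores a conjectured period, a position and a score, which multiplies its size by a power of $k$. With explicit bookkeeping, that method attains the bound in ratio when $n$ is superpolynomial in $k$ (Section 4.6). For polynomial $n$ it loses the constant, and for $n<k$ it is unavailable.

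We show that the bound is nevertheless attained in ratio for all polynomial sizes, and down to $n=\exp((\log k)^{1/2+\varepsilon})$. We also show that it is not attained when $n$ is slightly below $\log k$.

The proof rests on an alternative. The agent tries to build, out of the sequence itself, a timer that rings very rarely. If he succeeds, he can evaluate prediction rules exactly by counting modulo small primes, and adopt a good one. If he is likely to fail, then long parts of the sequence with identical statistics recur often, and betting on their recurrence earns more than the target. The main difficulty is that an agent with little memory cannot reliably verify a recurrence, while a rare mistake could outweigh a gain of order $k^{-1/2}$. We therefore construct a bet whose expected loss is negligible on every sequence that player 1 can produce.

Several tools are borrowed. Comparing integers through their residues in small space is known [6]. Our fingerprints are the classical ones [7, 13]. Our prediction rules are iterated random sketches of the kind used in [1]. The lower bound is related to the coin problem for streaming algorithms, where the exponent $1/3$ was found by Braverman, Garg and Zamir [4]; see [3] for several passes. Its proof uses a pairwise-distance potential in the spirit of [5].

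## 2 Preliminaries

Logarithms are to base 2 and $[m]=\{1,\dots,m\}$. Both players have actions $\pm1$, and the payoff to player 1 is $g(i,j)=-ij$.

An *automaton* of player 2 has a finite set of states, an initial state, an action for each state, and a transition rule that depends on the state and on player 1's action. Its *size* is its number of states. An *oblivious automaton* of player 1 has transitions that depend on the state alone. We call the output $x=(x_t)$ of an oblivious automaton of size $k$ a *$k$-sequence*. For some $r\in(k/2,k]$ it satisfies $x_{t+r}=x_t$ for all $t\ge k$.

When an automaton of size $s$ reads a $k$-sequence, the pair of states enters a cycle. The initial segment and the cycle have total length at most $ks$. In particular, all long-run averages below exist.

A *random automaton* is a probability distribution over automata. All its random choices are made before play and are part of the program, so they occupy no states. Its *gain* on $x$ is the expected long-run average of $x_tj_t$, where $j_t$ is its action. It *abstains* by playing a fixed uniformly random sign that is independent of its other choices. Abstaining contributes 0 to the gain.

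Set $\Gamma(k,n)=-\operatorname{Val}G[k,n]$. This is the largest gain that a random automaton of size $n$ can guarantee on all $k$-sequences. Let $\Gamma_u(k,n)$ be the largest expected gain against the $k$-periodic sequence whose first $k$ terms are independent and uniform.

For matching pennies, $v=-\gamma$, where $\gamma(\theta)\in[0,1]$ solves
$$1-H\Big(\frac{1+\gamma}{2}\Big)=\min(\theta,1)$$
and $H$ is the binary entropy. The function $\gamma$ is concave and satisfies $\gamma(\theta)\le\sqrt{2\theta\ln2}$, with ratio tending to 1 as $\theta\to0$. By [9, Proposition 1 and its proof],
$$\Gamma(k,n)\le\Gamma_u(k,n)\le\gamma\Big(\frac{\log n}{k}\Big).\tag{1}$$

A *timer* is an automaton with a set of marked states. It *rings* at stage $t$ if it enters a marked state on reading $x_t$. It is *live* on $x$ if it rings infinitely often. It is *$s$-slow* on $x$ if any two rings are at least $k/s$ stages apart.

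Throughout, $k$ is sufficiently large and
$$\ell=\lceil\log k\rceil,\qquad b=m=\ell^2,\qquad \Delta=\sqrt{\ell\log\ell}.$$
*Polylogarithmic* means at most $\ell^{O(1)}$.

A *block* is a word in $\{\pm1\}^b$, and a *piece* is a nonempty finite concatenation of blocks. The *type* $z$ of a piece records the number $z(u)$ of its blocks equal to each $u$. We write $|z|=\sum_uz(u)$, and $\|z\|$ for the Euclidean norm. Our pieces are cut from $k$-sequences by automata of size at most $k$, so always $|z|\le k^2$.

## 3 The results

The first result improves (1) for very small memory.

**Proposition 1.** *For all $k$ and $n$,*
$$\Gamma(k,n)\le\Gamma_u(k,n)\le 2n^{1+n/3}k^{-2/3}.$$

If $2\le n\le\frac{\log k}{4\log\log k}$, the right side is at most $2nk^{-7/12}$, which is $o(\gamma(\frac{\log n}{k}))$. The main result says that for moderately larger memory, (1) cannot be improved even by a constant factor.

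**Theorem 1.** *In matching pennies, if $\log n_k/\sqrt{\log k\log\log k}\to\infty$, then*
$$\frac{\operatorname{Val}G[k,n_k]}{v(\frac{\log n_k}{k})}\longrightarrow1 .$$
*If in addition $\log n_k=o(k)$, then $\operatorname{Val}G[k,n_k]\sim-\sqrt{2\ln n_k/k}$.*

Against the uniform sequence we can determine the order of the number of bits required.

**Theorem 2.** *If $\log n_k/\log\log k\to\infty$, then $\Gamma_u(k,n_k)\sim\gamma(\frac{\log n_k}{k})$. Moreover, the least $n$ with $\Gamma_u(k,n)\ge k^{-1/2}$ satisfies $\log n=\Theta(\log\log k)$.*

Theorem 1 is derived from two lemmas. The first says that a slow live timer suffices. The second compensates player 2 when he fails to obtain one.

**Lemma 1.** *Let $\ell\le s\le k^{o(1)}$, $N\to\infty$ and $\log N\le\ell^2$. For every timer of size at most $s$ there is a random automaton of size $Ns^{O(1)}$ with the following property. On every $k$-sequence on which the timer is $s$-slow, its gain is $0$ if the timer is not live, and at least $(1-o(1))\sqrt{2\ln N/k}$ if it is live. The $o(1)$ is uniform over timers and sequences.*

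**Lemma 2.** *For some $s=2^{O(\Delta)}$ there are a random timer and a random automaton $\tau$, both of size at most $s$, such that on every $k$-sequence:*

1. *the timer is $s$-slow with probability at least $1-k^{-3}$;*
2. *if $\pi$ is the probability that the timer is not live, the gain of $\tau$ is at least*
$$(\pi-\ell^{-1/2})^+\,\frac{\ell^3}{\sqrt k}-k^{-3}.$$

## 4 Proofs

### 4.1 Three tools

A *predictor* is a function $h$ from words of length less than $b$ to $\{\pm1\}$. It guesses that the next sign is $h(w)$ when $w$ is the part of the current block read so far.

**Lemma 3.** *Let $q\ge2$ be an integer and $W=b(4q)^q$. There is a random predictor, computable with $2bW$ states, such that for every real vector $a$ the variable $X=\sum_wa(w)h(w)$ is symmetric and*
$$EX^2=\|a\|^2,\qquad EX^4\le9\|a\|^4,\qquad EX^{2q}\le3(2q)^q\|a\|^{2q}.$$

*Proof.* For $0\le j<b$ choose independent uniformly random functions
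$$f_j:[W]\times\{\pm1\}\to[W],\qquad e_j:[W]\times\{\pm1\}\to\{\pm1\},\qquad \sigma_j:[W]\to\{\pm1\}.$$
Set $c(\emptyset)=\eta(\emptyset)=1$. For $|w|=j$ and $i=\pm1$ set
$$c(wi)=f_j(c(w),i),\qquad \eta(wi)=\eta(w)e_j(c(w),i),\qquad h(w)=\eta(w)\sigma_j(c(w)).$$
The automaton stores $(j,c,\eta)$.

Let $v_j(c)$ be the vector, indexed by words $w$ with $|w|<b-j$, whose $w$-coordinate is
$$\sum_{|u|=j,\ c(u)=c}\eta(u)a(uw).$$
Let $y_j(c)$ be its $\emptyset$-coordinate. Let $v_j(c,i)$ be the part indexed by words beginning with $i$, with that first letter deleted from the indices. Then
$$X=\sum_{j,c}\sigma_j(c)y_j(c),\qquad v_{j+1}(c)=\sum_{\alpha:\,f_j(\alpha)=c}e_j(\alpha)v_j(\alpha).$$

Put $N_j=\sum_{j'<j}\sum_cy_{j'}(c)^2+\sum_c\|v_j(c)\|^2$. Thus $N_0=\|a\|^2$, $N_b=\sum_{j,c} y_j(c)^2$, and $N_{j+1}=N_j(1+D)$, where
$$D=\frac1{N_j}\sum_{\alpha\ne\alpha',\ f_j(\alpha)=f_j(\alpha')}e_j(\alpha)e_j(\alpha')\langle v_j(\alpha),v_j(\alpha')\rangle$$
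(and $D=0$ if $N_j=0$).

Condition on the earlier layers. Given $f_j$, the variable $D$ is a quadratic polynomial in independent signs, with mean 0 and some variance $V\le2$. Averaging over $f_j$ gives $EV\le2/W$.

Bonami's inequality [11, Theorem 9.21] states that $\|D\|_p\le(p-1)\|D\|_2$ for such polynomials and $p\ge2$. Hence $E|D|^p\le(2q)^q/W$ for $2\le p\le q$. The binomial expansion gives $E(1+D)^p\le1+1/b$ for integers $p\le q$. Therefore $EN_b=\|a\|^2$ and $EN_b^p\le3\|a\|^{2p}$.

Finally, given $y$, the variable $X$ is symmetric, has variance $N_b$, and has $2p$-th moment at most $(2p-1)!!\,N_b^p$. ∎

By polarization, the variables $h(w)$ are orthonormal.

For a type $z$, let $\hat z(w)$ be the number of blocks in which the prefix $w$ is followed by $+1$, minus the number in which it is followed by $-1$. The total score of $h$ on a piece of type $z$ is $\sum_w\hat z(w)h(w)$. We need two facts:
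$$\sum_w\hat z(w)^2\ge|z|\,(b-2\log|z|),\tag{2}$$
$$\sum_w2^{|w|-b}\hat z(w)\hat z'(w)=\langle z,z'\rangle-2^{-b}|z||z'|.\tag{3}$$

For (2), call the less frequent continuation of each prefix *light*, breaking ties arbitrarily. A light step at least halves the number of blocks sharing the prefix, so each block takes at most $\log|z|$ light steps. Hence $\sum_w|\hat z(w)|\ge|z|(b-2\log|z|)$. Since the $\hat z(w)$ are integers, (2) follows.

By bilinearity it suffices to check (3) for two single blocks. Equal blocks give $\sum_{j<b}2^{j-b}=1-2^{-b}$. Blocks whose longest common prefix has length $j<b$ give $2^{-b}(\sum_{i<j}2^i-2^j)=-2^{-b}$.

The next lemma is essentially in [6]. We include a proof.

**Lemma 4.** *One can decide whether an integer $X$ with $|X|\le2^{2b}$ is nonnegative, using polylogarithmically many states and a fixed polylogarithmic sequence of queries "$X\bmod p$", each with $p$ polylogarithmic.*

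*Proof.* Let $P$ be the product of the first $R=2b+6$ primes $p_i$. Choose integers $c_i$ with $\sum_i c_i/p_i\equiv1/P\pmod1$. Put $\xi_j=2^j(2X+1)/P$, so that
$$\xi_j\equiv\sum_i 2^jc_i(2X+1)/p_i\pmod 1.$$
For $j=0,1,\dots,\lceil\log P\rceil$, query the primes in turn. Round each term to a multiple of $1/(32R)$ and add modulo 1. This gives an estimate in $[-\frac12,\frac12)$ that is within $1/64$ of $\xi_j$ modulo 1. Return the sign of the first estimate of absolute value at least $1/8$.

We have $1/P\le|\xi_0|\le1/16$. If the procedure continues past $j$, then inductively $|\xi_{j+1}|<9/32$. So no wrap-around occurs, and the procedure returns the sign of $2X+1$. ∎

**Lemma 5.** *Let $R$ and $1/\varepsilon$ be polylogarithmic. There is a random function $\psi$ from types to $\{0,\dots,R-1\}$, computable with polylogarithmically many states while reading a piece, such that each $\psi(z)$ is uniform and*
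$$\Pr(\psi(z')=c\mid\psi(z)=c)\le1/R+\varepsilon\qquad(z\ne z').$$

We call $\psi$ an *$(R,\varepsilon)$-fingerprint*.

*Proof.* Choose $p$ uniformly among the first $\lceil4\ell/\varepsilon\rceil$ primes above $2b/\varepsilon$, and choose $a$ uniformly in $\mathbb F_p^b$. Compute
$$\sum_uz(u)\prod_{j:\,u_j=1}a_j\pmod p.$$
A nonzero coordinate of $z-z'$ has at most $2\ell$ prime divisors. A nonzero polynomial of degree at most $b$ over $\mathbb F_p$ vanishes at $a$ with probability at most $b/p$ [13]. So distinct types give equal values with probability at most $\varepsilon$. Compose with a uniformly random map from $\mathbb F_p$ to $\{0,\dots,R-1\}$. ∎

### 4.2 Proof of Lemma 1

Fix $\varepsilon\in(0,1)$ and set
$$\lambda=\sqrt{2(1-\varepsilon)\ln N},\qquad c_0=\lfloor(1-\varepsilon)\lambda\sqrt k\rfloor .$$
The automaton runs the timer throughout. It launches and tests $Ns^2$ independent random *candidates*, one after another, abstaining meanwhile. It follows forever the first candidate whose long-run average score is at least $c_0/k$. If there is none, it abstains forever. Assume first that the timer is $s$-slow and live.

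**The candidates.** A candidate consists of a uniform state $c$ of the timer, a uniform $\nu\in[s]$, and $F=\ell^6$ independent predictors from Lemma 3 with $q=2$.

After its launch it waits for $2s+1$ rings, the last at some stage $t\ge2k$. It then starts a private copy of the timer in state $c$, and resets the copy to $c$ each time it has rung $\nu$ times. At the start and at each reset it begins a new division into blocks. It applies its predictors cyclically to successive blocks, beginning with the first predictor. Its size is $s'=s^{O(1)}$.

Let $r\in(k/2,k]$ be an eventual period of $x$. The main timer rings between 1 and $s$ times in stages $t-r+1,\dots,t$. With probability at least $s^{-2}$, $\nu$ is that number and $c$ is the main timer's state after stage $t-r$. In that event the copy retraces this part of the run, so it is reset exactly every $r$ stages. The candidate then faces the same word of length $r$ again and again. Condition on this event.

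Let $B=\lfloor r/(Fb)\rfloor$, and let $X_i$ be the score of the $i$-th predictor on its first $B$ blocks of that word. The score per period is at least $\sum_iX_i-Fb$. The $X_i$ are independent and symmetric. By (2) their variances $V_i$ are at least $V=B(b-2\ell)$, and $FV=(1-o(1))r$.

Let $\xi_i=X_i/\sqrt{V_i}$ if this has absolute value at most $\ell$, and let $\xi_i=0$ otherwise. The fourth-moment bound gives $E\xi_i^2\ge1-9/\ell^2$. Thus $\Sigma^2:=\sum_iE\xi_i^2\sim F$. We use two classical inequalities.

- *Kolmogorov's lower bound* [8, Lemma 8.1]. For independent centered variables bounded by $\ell$, with total variance $\Sigma^2$, we have $\Pr(\sum\xi_i>\lambda\Sigma)\ge e^{-(1+\varepsilon)\lambda^2/2}$, provided that $\lambda$ is large enough and $\lambda\ell/\Sigma$ is small enough in terms of $\varepsilon$.
- *The contraction principle* [8, Theorem 4.4]. Multiplying the coefficients of a sum of independent uniform signs by numbers in $[0,1]$ increases its tail probabilities by a factor of at most 2.

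The first applies because $\lambda\to\infty$ and $\lambda\ell/\Sigma=O(1/\ell)$. Apply the second, conditionally on the $|X_i|$, to $\sum X_i$ and $\sqrt V\sum\xi_i$. We obtain
$$\Pr\Big(\sum_iX_i>\lambda\Sigma\sqrt V\Big)\ge\tfrac12N^{-1+\varepsilon^2}.$$
On this event the average score is at least $(1-o(1))\lambda/\sqrt r\ge c_0/k$.

So, whatever its launch time, a candidate reaches $c_0/k$ with probability at least $\frac12s^{-2}N^{-1+\varepsilon^2}$.

**The test.** Player 1, the timer and a candidate together have at most $kss'$ states. Put $M=s^2s'+1$. After the launch, wait for $M$ rings. By slowness the joint system is now in its cycle, and the cycle contains at most $M$ rings.

For $\mu=1,\dots,M$ in turn, group the subsequent intervals between rings into batches of $\mu$. Let
$$Z_a=\sum_{t\text{ in batch }a}(kx_tj_t-c_0),$$
where $j_t$ is the candidate's guess. The sequence $(Z_a)$ is periodic with period at most $M$, and $|Z_a|\le k^3$. For each of the first $b$ primes in turn, check that $M$ successive terms are congruent modulo that prime. All these checks succeed if and only if $(Z_a)$ is constant. This happens for some $\mu\le M$.

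Once such a $\mu$ is found, apply Lemma 4 to the constant, using one batch per query. The constant is nonnegative exactly when the candidate's long-run average is at least $c_0/k$. The test is therefore exact, and it uses $s^{O(1)}$ states.

The probability that no candidate is accepted is at most $\exp(-N^{\varepsilon^2}/2)\to0$. Letting $\varepsilon\to0$ slowly gives the asserted gain.

A timer that is not live rings only in the first $ks$ stages. If it is $s$-slow, it rings fewer than $M$ times. The first test then never ends, and the gain is 0. ∎

### 4.3 Betting on a recurrence

An automaton with few states may fail to notice that the type of the pieces has changed. The next lemma replaces detection by a random sign, whose expectation is nonnegative and is negligible unless one type prevails.

Put $d=10m$. A type is *dominant* in a list if all but at most $d$ entries have that type.

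**Lemma 6.** *Let $T$ be polylogarithmic. A random automaton of polylogarithmic size can read $T$ pieces, with their boundaries indicated, and output a sign $\beta$ such that:*

1. *$E\beta\ge0$ always;*
2. *$\beta=1$ if all the types are equal;*
3. *$E\beta\le k^{-5}$ if no type is dominant.*

*Proof.* Let the types be $z_1,\dots,z_T$. Choose independent $(2,\frac1{10})$-fingerprints $\psi_1,\dots,\psi_m$ and independent uniform colors $c(1),\dots,c(T)\in[m]$. Choose $S\subseteq[T]$ uniformly among the sets that meet every color class in an even number of elements. Output
$$\beta=\prod_{t\in S}(-1)^{\psi_{c(t)}(z_t)}.$$
The average of $\beta$ over $S$ is 1 if $\psi_{c(t)}(z_t)$ is constant on each color class, and is 0 otherwise. This proves the first two claims.

By Hoeffding's inequality, outside an event of probability $T^2e^{-m/25}$, the vectors $(\psi_i(z))_{i\le m}$ of any two distinct types in the list differ in at least $m/4$ places. Fix such fingerprints and a vector $y\in\{0,1\}^m$. At most one type in the list has its vector at distance less than $m/8$ from $y$. If no type is dominant, the probability over the colors that $\psi_{c(t)}(z_t)=y_{c(t)}$ for all $t$ is therefore at most $(7/8)^d$. Hence
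$$E\beta\le T^2e^{-m/25}+2^m(7/8)^{10m}\le k^{-5}.\qquad∎$$

From now on the play is divided into blocks starting at stage 1. A *selector* is an automaton that cuts the play into consecutive pieces and declares, at the end of each piece, whether it is *selected*. It may eventually stop cutting or selecting.

**Lemma 7.** *There is a polylogarithmic $T$ with the following property. Call $2T$ successive selected pieces of one type a streak. For every selector of size $s\le k$ there is a random automaton of size $s2^{O(\Delta)}$ whose gain on every $k$-sequence is at least $-k^{-3}$. If all pieces have at least $L$ blocks, and disjoint streaks occur with long-run frequency at least $\rho$ per stage, then its gain is at least*
$$2^{-O(\Delta)}\rho\sqrt L-k^{-3}.$$

*Proof.* Take $q=\lceil\sqrt{\ell/\log\ell}\rceil$ and $\Lambda=\sqrt{8q}\,k^{2/q}$. Both $\Lambda$ and the number $W$ of Lemma 3 are $2^{O(\Delta)}$. Draw independently:

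- predictors $h_0,\dots,h_m$ from Lemma 3;
- the automaton of Lemma 6;
- a uniform $K\in\{2^0,2^1,\dots,2^{3\ell}\}$ and then a uniform $U\in[-\Lambda K,\Lambda K]$.

Define
$$Y_a(z)=\sum_w2^{|w|-b}\hat z(w)h_a(w).$$
The integer $2^bY_a(z)$ can be accumulated modulo a prime while a piece is read. Let $S(u)$ be the score of $h_0$ on the block $u$, so $|S(u)|\le b$. Orthonormality and (3) give
$$E[S(u)Y_0(z)]=z(u)-2^{-b}|z|,\qquad \sigma^2:=EY_a(z)^2\le\|z\|^2.\tag{4}$$

Define $\zeta(z)=0$ if $|Y_a(z)|>K$ for some $a\in[m]$. Otherwise let $\zeta(z)=1$ if $Y_0(z)\ge U$, and $\zeta(z)=-1$ if not. Determining $\zeta(z)$ takes $2m+1$ integer comparisons. By Lemma 4 it takes a fixed polylogarithmic number of residue queries.

Answer each query using the next $(d+1)^2$ selected pieces, divided into $d+1$ batches of $d+1$. Compute the residue from each piece. Use the common answer of the first unanimous batch, or 0 if there is none. The work on a piece is tentative, and is discarded if the piece is not selected.

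Let $T$ be the total number of selected pieces used by all the queries, and call these pieces a *round*. The number $T$ does not depend on the selector. If the round has a dominant type $z$, then some batch is unanimous and every batch contains a piece of type $z$. In that case the computed value is $\zeta(z)$.

The automaton performs rounds forever, computing also the sign $\beta$ of each round. The *stake* of a round is $\beta$ times the computed value. From the end of that round to the end of the next, if any, it plays the stake times the guess of $h_0$. It abstains when the stake is 0, and before the first round ends. Its size is $s2^{O(\Delta)}$.

The rounds do not depend on the random choices. Fix a round and a block $u$ played with its stake. If the round has no dominant type, the independence of $\beta$ shows that the expected score on $u$ is at least $-bk^{-5}$.

If $z$ is dominant, then given $K$ the expected score on $u$ equals
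$$E\beta\cdot\Pr(|Y_1(z)|\le K)^m\cdot E\Big[S(u)\,\phi\Big(\frac{Y_0(z)}{\Lambda K}\Big)\Big],\tag{5}$$
where $\phi(y)=\max(-1,\min(1,y))$. There are two cases.

If $\sigma>2K$, the Paley–Zygmund inequality and the fourth-moment bound give $\Pr(|Y_1(z)|>K)\ge1/16$. So (5) is at least $-b(15/16)^m\ge-k^{-3}$.

If $\sigma\le2K$, use $|\phi(y)-y|\le y^{2q}$. By Lemma 3,
$$E\Big(\frac{Y_0(z)}{\Lambda K}\Big)^{2q}\le3\Big(\frac{8q}{\Lambda^2}\Big)^q=3k^{-4}.$$
By (4), the last factor of (5) is then at least
$$\frac{z(u)}{\Lambda K}-2^{-b}k^2-3bk^{-4}\ \ge\ \frac{z(u)}{\Lambda K}-k^{-3}.$$
Thus every block has expected score at least $-k^{-3}$.

Now suppose that all pieces of the round have type $z$. With probability $1/(3\ell+1)$ we have $2\ell\|z\|\le K<4\ell\|z\|$. For this $K$, Chebyshev's inequality shows that the middle factor of (5) is at least $3/4$. So the expected score on $u$ is at least
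$$\frac{z(u)}{20\ell^2\Lambda\|z\|}-k^{-3}.$$
Every streak contains a complete round followed by another piece of the same type $z$. Summed over the blocks of that piece, the first term equals $\|z\|/(20\ell^2\Lambda)$. Since $\|z\|\ge\sqrt{|z|}\ge\sqrt L$, the lemma follows. ∎

### 4.4 Proof of Lemma 2

Put $\delta=\ell^{-7}$ and $A=12T/\delta$. We first describe one step of the construction.

**Slowing a timer.** Take a timer of size $k^{o(1)}$ that rings only at ends of blocks, and so cuts the play into pieces. Fix an integer $2\le\kappa\le\ell$. Divide the pieces into *groups* of $\kappa$ consecutive pieces. Divide the groups into *stretches* of $2^\kappa A$ consecutive groups. Stretches appear only in the analysis.

A *pattern* is a list of independent $(2,\delta)$-fingerprints $\psi_1,\dots,\psi_\kappa$. A group with types $z_1,\dots,z_\kappa$ *passes $j$ tests* if $\psi_i(z_i)=0$ for all $i\le j$. It *matches* if it passes $\kappa$ tests, which has probability exactly $2^{-\kappa}$. The pattern *misses* a stretch if no group of the stretch matches.

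The *slowed timer* draws $m$ independent patterns. It waits for a group matching the first, then for a later group matching the second, and so on. After the $m$-th match it rings and starts again. It evaluates one fingerprint at a time, so its size exceeds that of the old timer by a polylogarithmic factor.

From a fixed starting group, each wait lasts at most $2^{\kappa-1}$ groups with conditional probability at most $1/2$. The sequence of groups has at most $k^2$ distinct tails. Hence
$$\Pr(\text{some new piece contains fewer than }2^\kappa\text{ old pieces})\le k^22^{-m}.\tag{6}$$

We also attach a random selector to the old timer. It draws one pattern, a uniform $j\in\{0,\dots,\kappa-1\}$, and an $(A,1/A)$-fingerprint $\chi$. It selects the $(j+1)$-th piece of a group if the group passes $j$ tests and $\chi$ vanishes on that piece.

**Lemma 8.** *If a random pattern misses a given stretch with probability $p$, then the selector produces a streak inside that stretch with probability at least $(p-\ell^{-3})^+/(2\kappa A)$.*

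*Proof.* Let $P_j$ be the set of groups of the stretch that pass $j$ tests. Call $j<\kappa$ *heavy* if $|P_j|\ge A/2$ and more than $\delta|P_j|$ of these groups have one and the same type in position $j+1$.

Condition on $P_j$, and suppose that $|P_j|\ge A/2$ and $j$ is not heavy. Then $|P_{j+1}|$ has mean $|P_j|/2$. Pairs of equal types contribute at most $\delta|P_j|^2/4$ to its variance, and the other pairs at most $\delta|P_j|^2/2$. By Chebyshev's inequality,
$$|P_{j+1}|\ge\Big(1-\frac1{2\kappa}\Big)\frac{|P_j|}2$$
fails with probability at most $12\delta\kappa^2$. If there is no such failure and no heavy index, induction gives $|P_j|\ge(1-\frac1{2\kappa})^j2^{\kappa-j}A\ge A/2$ for all $j\le\kappa$, so the stretch is not missed. A heavy index therefore exists with probability at least $p-12\delta\kappa^3\ge p-\ell^{-3}$.

Fix a pattern with a heavy index $j$ and its frequent type $z$. With probability $1/(\kappa A)$, the selector chooses this $j$ and has $\chi(z)=0$. Given this, each piece of another type satisfies $\chi=0$ with probability at most $2/A$. So with probability at least $1/2$, at most $4|P_j|/A$ pieces of other types are selected in the stretch. Some run of selected pieces of type $z$ then has length at least
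$$\frac{\delta|P_j|}{4|P_j|/A+1}\ge\frac{\delta A}6=2T.\qquad∎$$

**Iteration.** Let $C$ be a constant, chosen below. Define
$$\omega_0=\ell,\qquad \kappa_i=\lfloor\omega_i/4\rfloor,\qquad \omega_{i+1}=\omega_i-\kappa_i,\qquad L_i=2^{\ell-\omega_i}.$$
Let $D$ be the first index with $\omega_D\le C\Delta$. Then $D=O(\log\ell)$.

The level-0 timer rings after every block. The level-$(i+1)$ timer is obtained by slowing the level-$i$ timer, with $\kappa=\kappa_i$ and fresh randomness. All these timers have size $\ell^{O(D)}=2^{o(\Delta)}$. The timer of Lemma 2 is that of level $D$.

Fix a $k$-sequence. Let $\mathcal E_i$ be the event that all level-$i$ pieces have at least $L_i$ blocks. By (6), $\Pr(\mathcal E_i)\ge1-k^{-3}$. Since $L_D\ge k2^{-C\Delta}$, part 1 follows.

For part 2, call level 0 *regular*. Call level $i+1$ regular if level $i$ is regular and at most half of the level-$i$ stretches, in the long run, are missed by one or more of the $m$ new patterns.

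A stretch missed by none of the patterns advances the new timer by at least one match. So at a regular level the frequency $f_i$ of rings per stage satisfies
$$f_i\ge\frac1{bL_i(2m\ell A)^i}\ge\frac{2^{-\Delta}}{L_i}.\tag{7}$$
In particular, the timer of a regular level is live. If $\pi_i$ is the probability that level $i$ is regular and level $i+1$ is not, then $\sum_{i<D}\pi_i\ge\pi$.

Given a regular level $i$, let $\bar p_i$ be the long-run average, over its stretches, of the probability of being missed by a fresh pattern. Set $\bar p_i=0$ if level $i$ is not regular. Markov's inequality gives $\pi_i\le2mE\bar p_i$. Therefore
$$E\big[1_{\mathcal E_i}(\bar p_i-\ell^{-3})^+\big]\ge\frac{(\pi_i-4/\ell)^+}{2\ell^2}.\tag{8}$$

Let $\tau_i$ draw the level-$i$ timer and its selector, and then apply Lemma 7. Given a regular level $i$, Lemma 8 shows that the expected frequency per stage of stretches containing a streak is at least
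$$\frac{f_i}{\kappa_i2^{\kappa_i}A}\cdot\frac{(\bar p_i-\ell^{-3})^+}{2\kappa_iA}.$$
For every realization of the timer and selector, regular or not, the gain is at least $-k^{-3}$. So by Lemma 7, (7) and (8), the gain of $\tau_i$ is at least
$$(\pi_i-4/\ell)^+\,\frac{2^{-C'\Delta}}{2^{\kappa_i}\sqrt{L_i}}-k^{-3},$$
where the constant $C'$ does not depend on $C$. For $i<D$,
$$2^{\kappa_i}\sqrt{L_i}\le2^{\ell/2-\omega_i/4}\le\sqrt{2k}\;2^{-C\Delta/4}.$$

Choose $C=4C'+4$, and let $\tau$ be $\tau_i$ for a uniformly random $i<D$. Its size is $2^{O(\Delta)}$ and its gain is at least
$$\Big(\pi-\frac{4D}{\ell}\Big)^+\frac{2^\Delta}{D\sqrt{2k}}-k^{-3}.$$
For large $k$ this implies part 2. ∎

### 4.5 Proof of Proposition 1

Fix an automaton with state set $[n]$ and action function $\alpha$. Let $x_1,\dots,x_k$ be independent and uniform. Let $\Phi_t:[n]\to[n]$ be the map induced by reading $x_1,\dots,x_t$. It takes at most $n^n$ values.

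Let $\nu_c\in[0,1]$ be the long-run fraction of periods that begin in state $c$. It is a function of $\Phi_k$, and the expected gain is
$$\frac1k\sum_{c=1}^n\sum_{t=1}^kE\big[\nu_c\,x_t\,\alpha(\Phi_{t-1}(c))\big].\tag{9}$$

Fix $c$. The martingale $M_t=E[\nu_c\mid x_1,\dots,x_t]$ is a function of $\Phi_t$. Hence $M_t-M_{t-1}=x_td_t(\Phi_{t-1})$ for some function $d_t$. Write $p_t(\varphi)=\Pr(\Phi_{t-1}=\varphi)$. The inner sum in (9) is at most $\sum_{t,\varphi}p_t(\varphi)|d_t(\varphi)|$. Orthogonality of martingale increments gives
$$\sum_{t,\varphi}p_t(\varphi)d_t(\varphi)^2\le1.\tag{10}$$

Take an independent copy $(\Phi',M')$ of the process. Then $|M_t-M'_t|$ is a submartingale with values in $[0,1]$. On the event $\Phi_{t-1}=\Phi'_{t-1}=\varphi$, its conditional expected increment is $|d_t(\varphi)|$. Summing over $t$,
$$\sum_{t,\varphi}p_t(\varphi)^2|d_t(\varphi)|\le1.\tag{11}$$

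Put $\eta=(kn^n)^{-1/3}$. By (11), the terms with $p_t(\varphi)\ge\eta$ contribute at most $1/\eta$ to $\sum p_t|d_t|$. By (10) and the Cauchy–Schwarz inequality, the other terms contribute at most $\sqrt{kn^n\eta}$. The total is at most $2(kn^n)^{1/3}$. Substituting in (9) proves the proposition. ∎

### 4.6 Proof of Theorem 1

By (1), it suffices to guarantee a gain of $(1-o(1))\gamma(\frac{\log n}k)$ on every $k$-sequence, where $n=n_k$. Passing to subsequences, we distinguish two cases.

**Case 1: $\log n\le\ell^2$.** Take $s\ge\ell$ as in Lemma 2. Since $\log s=o(\log n)$, we may choose $N$ with $\ln N\sim\ln n$ so that the automata of Lemma 1 have size at most $n$.

With probability $1/\ell$, player 2 uses the automaton $\tau$ of Lemma 2. Otherwise he draws the timer of Lemma 2 and uses the automaton that Lemma 1 attaches to it.

Put $a=\sqrt{2\ln n/k}$, so that $a\le\ell^2/\sqrt k$. On a $k$-sequence on which the timer fails to be live with probability $\pi$, the gain is at least
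$$(1-o(1))(1-\pi-k^{-3})^+a+(\pi-\ell^{-1/2})^+a-2k^{-3}.$$
This is at least $(1-o(1))a$, uniformly in $\pi\in[0,1]$. Finally, $a\ge\gamma(\frac{\log n}k)$.

**Case 2: $\log n>\ell^2$.** Here we use the method of [9]. Let $\theta=\min(1,(\log n-7\ell)/k)$. By concavity, $\gamma(\theta)\sim\gamma(\frac{\log n}k)$.

Let $k/2<r\le k$. A uniform word of length $r$ differs from a given word in exactly $\lceil(1-\gamma(\theta))r/2\rceil$ places with probability at least $2^{-\theta r}/(r+1)$. By the union bound, there is a list of $\lceil k(k+1)2^{\theta k}\rceil$ words such that every word of length $r$ has inner product at least $\gamma(\theta)r-2$ with one of them.

The automaton waits $k$ stages and then goes through these lists, one value of $r$ at a time. It repeats the current word as long as each pass scores at least $\gamma(\theta)r-2$, and otherwise moves to the next word.

When $r$ is an eventual period of $x$, all words of the list face the same word. So the automaton eventually keeps some word forever, and gains at least $\gamma(\theta)-4/k=(1-o(1))\gamma(\theta)$. It stores $r$, the index of the word, a position and a score, so its size is at most $k^72^{\theta k}\le n$. ∎

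### 4.7 Proof of Theorem 2

Slow the level-0 timer once, taking the largest $\kappa$ with $2^\kappa A\ell b\le k$. The resulting timer has polylogarithmic size. By (6), it is $s$-slow for a polylogarithmic $s$ with probability at least $1-k^{-3}$.

The first stretch lies within the first period of the uniform sequence. With probability at least $1-k^22^{-b}$ its blocks are distinct. It then admits no streak, so by Lemma 8 a pattern misses it with probability at most $\ell^{-3}$. Thus with probability $1-o(1)$, none of the $m$ patterns misses it. Every $k$-th stretch is a copy of the first, so in that event the timer is live.

Lemma 1 now gives expected gain at least $(1-o(1))\sqrt{2\ln N/k}$ with $N\ell^{O(1)}$ states, whenever $N\to\infty$ and $\log N\le\ell^2$. Together with (1), this proves the first assertion when $\log n\le\ell^2$. Theorem 1 covers larger $n$.

Taking $N=\ell$ shows that polylogarithmically many states yield a gain of at least $k^{-1/2}$. By Proposition 1, $\frac{\log k}{4\log\log k}$ states do not. ∎

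## 5 Extensions

**Time-dependent automata.** The limit value in [9] is unchanged if player 2 is given a clock and a coin, because the bound $\gamma(\frac{\log n}k)$ holds for such automata too [9, Section 5]. By Theorem 1, in its range of sizes these devices increase his guaranteed gain in matching pennies by a factor of only $1+o(1)$.

For bounded memory, a clock changes the order of the gain against the uniform sequence. A time-dependent automaton with four states can devote one period to each word of length $k$ with nonnegative sum. One bit records whether the input agrees with the current word so far, and a second bit records whether a full agreement has occurred. It then plays the majority sign forever and gains $(1+o(1))\sqrt{2/(\pi k)}$. By Proposition 1, a stationary automaton of any fixed size gains $O(k^{-2/3})$.

**Pure strategies.** In [9], player 2 has an approximately optimal pure strategy. In Theorem 1, mixing is indispensable when $n\le k$. Player 1 can simulate a known automaton of size $n$ by an oblivious automaton of the same size, and contradict each of its guesses.

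**Open questions.** Our results concern matching pennies and long-run averages. We have not treated other stage games or finite horizons. We also do not know whether the hypothesis of Theorem 1 can be weakened to that of Theorem 2.
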